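# How Far Does the Deep Staircase Reach? A Depth-Independent Lower Bound and a Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the deep staircase of Dandi, Vilucchio, Tabanelli and Krzakala, the label depends on about $d^\epsilon$ dense quadratic features of a Gaussian input, some of which are invisible to the forward spectral statistic. This separation concerns one statistic and is computed with the features replaced by independent Gaussians. The true features share an input, so later layers might rebuild the hidden ones from the visible ones.

For balanced teachers and every $0<\epsilon<1$, we prove that they cannot. Suppose forward Neural LoFi selects its first layer from Hermite features, with rank equal to the size of the visible block and at least $d^{2+\epsilon}\log^2d$ samples. Then every predictor built on that layer, of any depth or width, asymptotically misses all of the hidden signal.

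We then locate the end of this obstruction. Let the frozen layer consist of the exact visible block and independent Gaussian quadratic features, about $\gamma d$ in total. On average over the teacher, the optimal predictor misses the fraction $\frac2\pi\arccos(q_\gamma^4)$ of the hidden signal, where $q_\gamma=\min\{1,(2\gamma-1)_+\}$. For these layers the separation is complete up to $d/2$ features and disappears at $d$ features.

## 1 Introduction

A network trained layer by layer commits to its first representation before it has learned anything above. Backward feature correction lets it revise that choice (Allen-Zhu and Li, 2023). Revision is only necessary, however, if the upper layers cannot make up for the omission themselves. This leads to the question:

> *When a forward pass misses a feature, can the layers above rebuild it from the features that were kept?*

We study it in the deep staircase, introduced by Dandi et al. (2026b) to separate backward coupling from forward Neural Low-Degree Filtering (Neural LoFi; Dandi et al., 2026a). The teacher has a visible block of quadratic features, called the anchor, and two hidden blocks. Each has size of order $d^\epsilon$, with $0<\epsilon<1$. Treating the blocks as independent Gaussian vectors, they show that the label-weighted covariance vanishes on the hidden blocks, and that a backward score creates a signal there.

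The Gaussian replacement removes our question, since it makes the hidden blocks independent of the anchor by definition. In the actual model all blocks are functions of the same input. Neither a central limit theorem nor a vanishing overlap excludes a nonlinear relation between them. Indeed, we exhibit a first layer with $O(d^\epsilon)$ features and vanishing hidden overlap from which the label can be predicted almost perfectly.

Our first contribution is a lower bound in the actual model. It holds for every first layer that has $o(d)$ quadratic features, has vanishing hidden overlap, and contains no matrix close to low rank (Theorem 1). The predictor above it may be any measurable function. For balanced teachers, we prove that forward Neural LoFi learns such a layer when its rank is the anchor size and it has enough samples (Theorem 2). The main tool is a dimension-free inequality for conditional expectations given many Gaussian quadratic forms.

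Our second contribution shows how far such a bound can go. For first layers made of the exact anchor and independent Gaussian quadratic features, we compute the optimal risk at every width (Theorem 3). The hidden signal starts to leak upward at exactly $d/2$ features and is fully available at $d$ features. Thus the separation extends from one statistic to all forward continuations, and $\epsilon=1$ is the limit of this extension.

## 2 Frozen filters in the deep staircase

**The teacher —** Let $x\sim\mathcal N(0,I_d)$. Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product, and let $D=d(d+1)/2$. Put
$$\Phi(x)=\frac{xx^\top-I}{\sqrt2},\qquad h_M(x)=\langle M,\Phi(x)\rangle ,$$
so that $\mathbb E[h_Mh_N]=\langle M,N\rangle$. The teacher draws $A_1,\dots,A_p$ independently from $\mathcal N(0,I_{\mathbb S}/D)$. Their features form the anchor $h_U\in\mathbb R^{p_U}$ and the hidden blocks $h_V,h_W\in\mathbb R^{p_h}$, with $p=p_U+2p_h$. For deterministic matrices $B_Q,B_Z$ (symmetric) and $C_\star$, set
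$$Q=\frac{h_U^\top B_Qh_U-\operatorname{tr}B_Q}{\sqrt2},\qquad Z=\frac{h_U^\top B_Zh_U-\operatorname{tr}B_Z}{\sqrt2},\qquad T=h_V^\top C_\star h_W .$$
With $S=\operatorname{sign}T$ and a fixed $b_0\in\mathbb R$, the label is
$$y=\tanh\Big(\frac{Q+ZS}{\sqrt2}+b_0\Big)=a(Q,Z)+b(Q,Z)\,S .$$
The functions $a,b$ and all their derivatives are bounded. The function $a$ is even in $Z$, and $b$ is odd in $Z$. We call $bS$ the *hidden signal*. We do not standardize $y$, which would only rescale the risks.

**Assumption 1 (Balanced hidden coupling).** We have $p_h\to\infty$, $\|C_\star\|_F=1$ and $\|C_\star\|_{\rm op}=O(p_h^{-1/2})$.

**Assumption 2 (Narrow, balanced anchor).** We have $p_U\asymp p_h\asymp d^\epsilon$ with $0<\epsilon<1$. The matrices $B_Q,B_Z$ are Frobenius-orthonormal, $\|B_Z\|_{\rm op}=O(p_U^{-1/2})$, and all singular values of $B_Q$ are of order $p_U^{-1/2}$.

The second-level matrices used in the experiments of Dandi et al. (2026b) are of this form.

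**The best forward continuation —** A *filter* is a subspace $\mathcal M\subset\mathbb S$ of dimension $k$. Its output is $h_{\mathcal M}=(h_{M_1},\dots,h_{M_k})$, for an orthonormal basis $(M_i)$. Every later layer of a forward network is a function of this output. Its test error is therefore at least
$$\mathcal R(\mathcal M)=\inf_{f\text{ measurable}}\mathbb E_x\big(y-f(h_{\mathcal M}(x))\big)^2 .$$
Here the teacher and the filter are fixed, and $f$ may depend on both. The teacher's own $p$ features give $\mathcal R=0$. For independent standard normals $\mathsf g_1,\mathsf g_2$, write
$$\mathcal R_\star=\mathbb E\,b(\mathsf g_1,\mathsf g_2)^2>0 .$$
Under Assumptions 1 and 2, this is the limiting energy of the hidden signal.

**What a nonlinear readout can add —** Call $\mathcal M$ *spread* if every unit $M\in\mathcal M$ is at Frobenius distance at least $1/2$ from all matrices of rank at most $40k$. Let $\Pi_{\mathcal M}$ be the orthogonal projector onto $\mathcal M$. For a polynomial $F$, define
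$$\kappa(F)=\max_{|v|=1}\|\partial_vF\|_{L^2},\qquad \Lambda(F)=\big(\mathbb E\|\Pi_{\mathcal M}\nabla^2F\|_F^2\big)^{1/2}+\sqrt k\,\kappa(F).$$

**Proposition 1.** *If $\mathcal M$ is spread and $F$ is a centered polynomial of degree at most $m$, then*
$$\big\|\mathbb E[F\mid h_{\mathcal M}]\big\|_{L^2}\le C_m\Lambda(F),$$
*where $C_m$ depends only on $m$. In particular, for every $A\in\mathbb S$,*
$$\big\|\mathbb E[h_A\mid h_{\mathcal M}]\big\|_{L^2}\le C\big(\|\Pi_{\mathcal M}A\|_F+\sqrt k\,\|A\|_{\rm op}\big).$$

The first term is what a linear readout obtains. For a dense feature, the second is of order $\sqrt{k/d}$. To apply this mechanism to the label, define the hidden overlap
$$\operatorname{ov}(\mathcal M)=\frac1{2p_h}\sum_{j\in V\cup W}\|\Pi_{\mathcal M}A_j\|_F^2 .$$

**Theorem 1 (Lower bound for spread filters).** *Under Assumptions 1 and 2, with probability tending to one over the teacher, every spread filter satisfies*
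$$\mathcal R(\mathcal M)\ge\mathcal R_\star-C\sqrt{\operatorname{ov}(\mathcal M)+k/d}-o(1).$$
*The constant and the $o(1)$ term do not depend on $\mathcal M$ or $k$.*

The value $\mathcal R_\star$ is optimal, since the predictor $a(Q,Z)$ on the exact anchor attains it in the limit.

**Forward Neural LoFi —** Given $n$ independent samples, the first step of Algorithm 4 of Dandi et al. (2026b), with Hermite features, forms
$$\widehat{\mathcal C}=\frac1n\sum_{\mu=1}^n(y_\mu-\bar y)\,\Phi(x_\mu)\otimes\Phi(x_\mu).$$
It retains the span $\widehat{\mathcal M}$ of the $p_U$ eigenvectors with largest absolute eigenvalues.

**Theorem 2 (No depth repairs the forward filter).** *Under Assumptions 1 and 2, for any sequence $n\ge d^{2+\epsilon}\log^2d$,*
$$\mathcal R(\widehat{\mathcal M})\ge\mathcal R_\star-o_{\mathbb P}(1).$$

There is no upper limit on $n$. The bound therefore holds at and beyond the scale $d^3$ at which Dandi et al. (2026b) predict that backward coupling succeeds.

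## 3 Lessons from widening the filter

**Exact risk of a wide Gaussian filter —** A first layer can be wide because the anchor is large, or because random features are added to it. The next result covers both cases.

**Theorem 3 (Exact risk curve).** *Let Assumption 1 hold, with $B_Q,B_Z$ arbitrary. Let $k\ge p_U$ and $k/d\to\gamma\in[0,\infty]$. Let $\mathcal M$ be spanned by the anchor matrices and by $k-p_U$ further independent matrices with the same law. Then, averaging over the teacher and the filter,*
$$\mathbb E\,\mathcal R(\mathcal M)=\frac2\pi\arccos\big(q_\gamma^4\big)\;\mathbb E\big[b(Q,Z)^2\big]+o(1),\qquad q_\gamma=\min\{1,(2\gamma-1)_+\}.$$

| $\gamma$ | $\le 1/2$ | $0.75$ | $0.9$ | $0.99$ | $\ge1$ |
|---|---|---|---|---|---|
| Fraction of the hidden signal missed | $1$ | $0.96$ | $0.73$ | $0.25$ | $0$ |

Take $k=p_U$. The exact anchor then gives no access to the hidden signal up to $p_U=d/2$, which is beyond the original range. It gives full access once $p_U\ge d$, and hence for every $\epsilon>1$.

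This is not caused by a vanishing hidden signal. Given $x$, the vector $h_U$ is Gaussian over the teacher, with covariance $(1+o_{\mathbb P}(1))I$. For traceless $B_Q,B_Z$ of unit norm, the pair $(Q,Z)$ is thus tight, and $|Z|$ is bounded below with constant probability. So $\mathbb E[b^2]$ stays bounded away from zero for every $p_U$.

Now take a narrow anchor. Adding the $2p_h\asymp d^\epsilon$ correct directions gives zero risk. Adding Gaussian directions requires $(1-o(1))d$ of them for vanishing risk, and the first $d/2$ bring no gain.

**Overlap does not measure information —** The spread condition cannot be removed from Theorem 1.

**Proposition 2.** *Under Assumptions 1 and 2, there is a teacher-dependent filter of dimension $p_U+4p_h+1$ with $\operatorname{ov}(\mathcal M)\to0$ and $\mathcal R(\mathcal M)\to0$ in probability.*

*Proof.* Rename the hidden matrices $A'_2,\dots,A'_{2p_h+1}$. Let $\mathcal M_\eta$ be spanned by the anchor matrices, the matrices $e_je_j^\top$ for $1\le j\le2p_h+1$, and the matrices $e_1e_j^\top+e_je_1^\top+\eta A'_j$ for $2\le j\le 2p_h+1$. Its output determines $|x_1x_j|$ and $s_j=2x_1x_j+\eta\,x^\top A'_jx$. For almost every $x$, once $\eta>0$ is small enough,
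$$x^\top A'_jx=\big(s_j-2\operatorname{sign}(s_j)|x_1x_j|\big)/\eta .$$
Hence $\mathcal R(\mathcal M_\eta)\to0$ as $\eta\to0$ at fixed $d$. Meanwhile $\mathcal M_\eta\to\mathcal M_0$. This limit is independent of the hidden matrices, so $\mathbb E\operatorname{ov}(\mathcal M_0)=k/D\to0$. Choose $\eta$ small enough for each teacher. ∎

## 4 Conclusion

For a balanced deep staircase with $\epsilon<1$, no later layer can recover the hidden signal missed by the rank-$p_U$ forward filter. For Gaussian filters containing the exact anchor, this loss is total up to $d/2$ features and follows an explicit curve to zero at $d$ features.

Theorem 2 does not cover filters that also retain bulk eigenvectors, or random-feature approximations of $\Phi$. Theorem 3 describes the optimal upper predictor and does not say how to train it. We prove no guarantee for the backward algorithm itself.

## A Further related works

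**Hierarchical spectral learning —** For teachers without hidden blocks, Tabanelli et al. (2026) control projected moments when $\epsilon<1/3$. Wortsman-Zurich et al. (2026) obtain recovery thresholds for features with power-law strengths. These results describe the selected directions. Ours bound what any function of the selected features can predict.

**Independence on Wiener chaos —** Nourdin and Rosiński (2014) characterize asymptotic independence of multiple integrals. Quantitative versions include Pimentel (2022), Tudor (2023), Vecer (2026) and arXiv:2612.12100. We use Stein's equation as Pimentel and Tudor do. Their Wasserstein bounds control Lipschitz tests, whereas we need measurable tests of a growing number of features. Differentiating along level sets goes back to partial Malliavin calculus (Nualart and Zakai, 1989). Conditions that exclude low-rank structure play a similar role in Kane (2017).

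**Random quadratic equations —** Fyodorov (2019) and Bereyhi et al. (2022) study inference from nonlinear Gaussian fields with the replica method. The fixed-point equation in Lemma 6 is of that replica-symmetric type. We prove it, and then treat noiseless observations without side information. The thresholds $1/2$ and $1$ also occur in real phase retrieval, where the measurement matrices have rank one (Mondelli and Montanari, 2018; Barbier et al., 2019). The cavity method and the Gaussian side channel are standard. Adding one measurement at a time follows Reeves and Pfister (2019).

## B Motion along level sets: proof of Proposition 1

**Proof sketch.** We correct $\nabla F$ so that it becomes tangent to the level sets of $h_{\mathcal M}$. Integration by parts along this field never differentiates the upper predictor. Lemma 1 shows that the correction is well conditioned, and Lemma 2 bounds it.

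We write $\|\cdot\|_*$ for the nuclear norm, and $\|X\|_s$ for the $L^s$ norm over $x$ of the Euclidean or Frobenius norm of $X$. For a vector field $\xi$, put $\delta(\xi)=\langle x,\xi\rangle-\operatorname{div}\xi$. We use standard facts of Gaussian analysis (Nourdin and Peccati, 2012). On the Gaussian Sobolev space,
$$\mathbb E[F\delta(\xi)]=\mathbb E\langle\nabla F,\xi\rangle,\qquad \|\delta(\xi)\|_2^2\le\|\xi\|_2^2+\|\nabla\xi\|_2^2. \tag{1}$$
For scalar or vector polynomials of degree at most $m$,
$$\|\nabla F\|_2\le\sqrt m\,\|F\|_2,\qquad \|F\|_s\le C_{m,s}\|F\|_2. \tag{2}$$
For any $d\times d$ matrix $N$, let $\mathcal D_NF=\langle Nx,\nabla F\rangle$. Since $\mathcal D_NF=\delta(N^\top\nabla F)+\langle N,\nabla^2F\rangle$, these facts give
$$\|\mathcal D_NF-\langle N,\nabla^2F\rangle\|_2\le\sqrt m\,\kappa(F)\|N\|_F. \tag{3}$$

Let $\mathcal M$ be spread, and write $M_c=\sum_ic_iM_i$. Let $P$ be the spectral projector of $\sum_iM_i^2$ onto eigenvalues at most $1$. This matrix has trace $k$, so $\operatorname{rank}(I-P)\le k$. Let $J(x)$ be the $k\times d$ matrix with rows $PM_ix$, and put $\sigma=\min_{|c|=1}|J^\top c|$.

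**Lemma 1.** *There is an absolute constant $C$ with $\mathbb E\,\sigma^{-8}\le C$.*

*Proof.* Fix a unit $c$ and put $r=39k$. The decreasing singular values of $PM_c$ satisfy $\sum_{j>r}s_j^2\ge1/4$. By monotonicity, each residue class of indices modulo $r$ carries squared mass at least $1/(4r)$. Hence
$$\mathbb Ee^{-\lambda|J^\top c|^2}=\prod_j(1+2\lambda s_j^2)^{-1/2}\le\big(1+\lambda/(2r)\big)^{-r/2}.$$
Markov's inequality with $\lambda=r/(2\eta^2)$ gives $\Pr(|J^\top c|\le\eta)\le(4\eta)^r$.

We now use random rounding, as in Livshyts (2021). Let $\eta\le1/256$, and suppose that $\sigma\le\eta$ and $\|J\|_F\le\sqrt k/\eta$. Round the coordinates of a minimizer $c$, independently and without bias, to the lattice $(\eta^2/\sqrt k)\mathbb Z^k$. The result $c'$ satisfies $|c'-c|\le\eta^2$, and the mean of $|J^\top(c'-c)|^2$ is at most $\eta^4\|J\|_F^2/k\le\eta^2$. So some lattice point with norm in $[1/2,3/2]$ satisfies $|J^\top c'|\le4\eta|c'|$.

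By a volume comparison there are at most $(9/\eta^2)^k$ lattice points of norm at most $3/2$. The event thus has probability at most $(9/\eta^2)^k(16\eta)^{39k}\le\eta^{17}$. Also $\mathbb E\|J\|_F^2\le k$, so (2) gives $\Pr(\|J\|_F>\sqrt k/\eta)\le C\eta^{17}$. Therefore $\Pr(\sigma\le\eta)\le C\eta^{17}$. ∎

**Lemma 2 (Tangent field).** *For every polynomial $F$ of degree at most $m$, there is a Sobolev field $\zeta$ such that*
$$\langle\nabla F-\zeta,\nabla h_M\rangle=0\ \text{ a.s. for all }M\in\mathcal M,\qquad \|\zeta\|_2+\|\delta(\zeta)\|_2\le C_m\Lambda(F).$$

*Proof.* Let $J^+=J^\top(JJ^\top)^{-1}$ and $v=J\nabla F$, and set
$$\zeta=(I-P)\nabla F+J^+v .$$
Then $\nabla F-\zeta$ lies in the range of $P$ and in the kernel of $J$. It is therefore orthogonal to each $\nabla h_{M_i}=\sqrt2M_ix$.

The rank bound gives $\|(I-P)\nabla F\|_2\le\sqrt k\,\kappa(F)$, and (2) gives $\|(I-P)\nabla^2F\|_2\le\sqrt{mk}\,\kappa(F)$. By (3), the coordinate $v_i=\mathcal D_{PM_i}F$ is within $\sqrt m\,\kappa(F)$ in $L^2$ of
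$$\langle M_i,\nabla^2F\rangle-\langle M_i,(I-P)\nabla^2F\rangle .$$
Bessel's inequality yields $\|v\|_2\le C_m\Lambda(F)$. Since $v$ is a polynomial, (2) gives the same bound for $\|v\|_4+\|\nabla v\|_4$.

Differentiating the pseudoinverse gives
$$\partial_lJ^+=(I-J^+J)(\partial_lJ)^\top(JJ^\top)^{-1}-J^+(\partial_lJ)J^+. \tag{4}$$
For $c\in\mathbb R^k$ and $w$ in the range of $P$,
$$\sum_l|(\partial_lJ)^\top c|^2=\|PM_c\|_F^2\le|c|^2,\qquad \sum_l|(\partial_lJ)w|^2=\sum_i|M_iw|^2\le|w|^2 .$$
The last inequality is the reason for introducing $P$. It follows that
$$|J^+v|\le\sigma^{-1}|v|,\qquad \|\nabla(J^+v)\|_F\le\sigma^{-1}\|\nabla v\|_F+2\sigma^{-2}|v| .$$
These bounds also hold with $JJ^\top+\lambda I$ in place of $JJ^\top$. Letting $\lambda\downarrow0$, dominated convergence shows that $J^+v$ is a Sobolev field. Hölder's inequality, Lemma 1 and (1) finish the proof. ∎

*Proof of Proposition 1.* Decompose $F=\sum_{j=1}^mF_j$ by Hermite degree. Orthogonality gives $\Lambda(F_j)\le\Lambda(F)$, and $jF_j=\delta(\nabla F_j)$. Let $\zeta_j$ be the field of Lemma 2 for $F_j$. By (1), $\mathbb E[f(h_{\mathcal M})\delta(\nabla F_j-\zeta_j)]=0$ for every smooth compactly supported $f$. Hence $j\,\mathbb E[F_j\mid h_{\mathcal M}]=\mathbb E[\delta(\zeta_j)\mid h_{\mathcal M}]$, which has norm at most $C_m\Lambda(F)$. For $F=h_A$, we have $\nabla^2F=\sqrt2A$ and $\kappa(F)=\sqrt2\|A\|_{\rm op}$. ∎

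## C Spread filters: proof of Theorem 1

**Proof sketch.** Lemma 3 shows that $Q,Z,T$ have nearly orthogonal gradients and satisfy approximate Gaussian integration by parts. We then apply Stein's equation for the sign function along the tangent field of $T$.

Let $h\in\mathbb R^p$ collect all teacher features. Write $u=(u_1,u_2,u_3)=(Q,Z,T)$ as $u_i=(h^\top B_ih-\operatorname{tr}B_i)/\sqrt2$. Here $B_1,B_2$ are $B_Q,B_Z$ padded with zeros, and $B_3$ has off-diagonal hidden blocks $C_\star/\sqrt2$ and $C_\star^\top/\sqrt2$. The $B_i$ are Frobenius-orthonormal, with $\|B_i\|_{\rm op}\le Cp^{-1/2}$ and $\|B_i\|_*\le\sqrt p$. Put
$$\mathbf AN=(\langle A_j,N\rangle)_{j\le p},\qquad A_c=\mathbf A^*c=\sum_jc_jA_j,\qquad K_i=\sum_{j,l}(B_i)_{jl}A_jA_l .$$
Let $\tau=d^{-1/2}\log d$ and $\theta=p^{-1/2}+\sqrt{p/d}$. Both $\theta$ and $\tau\sqrt p$ tend to zero polynomially in $d$.

With probability tending to one,
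$$\|\mathbf A\mathbf A^*-I\|_{\rm op}\le\frac{C\sqrt p}d,\quad \max_{|c|=1}\|A_c\|_{\rm op}\le\frac C{\sqrt d},\quad \sum_j(\operatorname{tr}A_j)^2\le1,\quad \Big\|K_i-\frac{\operatorname{tr}B_i}dI\Big\|_F\le\tau. \tag{5}$$
The first bound is the usual Wishart estimate. The second follows from a net over unit $(c,v)$, since $v^\top A_cv\sim\mathcal N(0,1/D)$. The last two follow from Markov's inequality. Indeed $\mathbb E(\operatorname{tr}A_j)^2=d/D$. After diagonalizing $B_i$ and using $\mathbb EA_j^2=I/d$, the last squared norm has mean at most $\mathbb E\operatorname{tr}A_1^4\le C/d$.

In Appendices C and D we fix a teacher satisfying (5). All estimates are uniform over such teachers. Diagonalizing $B_i$ also gives
$$\|K_i\|_{\rm op}\le\frac{C\sqrt p}d,\qquad \|K_i\|_F\le C\theta,\qquad \Big\|\sum_{j,l}(B_i)_{jl}A_jNA_l\Big\|_F\le\frac{C\sqrt p}d\|N\|_F. \tag{6}$$

**Lemma 3 (Second-level coordinates).**

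1. *$\kappa(u_i)\le Cd^{-1/2}$.*
2. *For every $d\times d$ matrix $N$, both $\langle N,\nabla^2u_i\rangle$ and $\mathcal D_Nu_i$ are within $Cd^{-1/2}\|N\|_F$ in $L^2$ of $2\langle B_i\mathbf AN,h\rangle+2\sqrt2\langle N,K_i\rangle$.*
3. *$\|\delta(\nabla u_i)-4u_i\|_2+\|\langle\nabla u_i,\nabla u_j\rangle-4\cdot\mathbf 1_{i=j}\|_2\le C\theta$.*
4. *The vector $u$ is bounded in every $L^s$ and converges in law to $\mathcal N(0,I_3)$.*

*Proof.* Let $\Gamma$ be the $p\times d$ matrix with rows $A_jx$. Dropping the index $i$,
$$\nabla u=2A_{Bh}x=2\Gamma^\top Bh,\qquad \nabla^2u=2A_{Bh}+2\sqrt2\,\Gamma^\top B\Gamma .$$

For part 1, let $|v|=1$. Then $\partial_vu=2\delta(A_{Bh}v)+2\sqrt2\langle Kv,x\rangle$. By (5), $\|A_{Bh}v\|_2\le Cd^{-1/2}\|Bh\|_2\le Cd^{-1/2}$. Now apply (1), (2) and (6).

For part 2, the quadratic form $\langle N,\Gamma^\top B\Gamma\rangle=x^\top(\sum B_{jl}A_jNA_l)x$ has mean $\langle N,K\rangle$. Its standard deviation is controlled by (6). This proves the statement for the Hessian, and (3) gives the statement for $\mathcal D_N$.

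For part 3, direct calculation gives $\delta(\nabla u)-4u=2\sqrt2(\operatorname{tr}B-x^\top Kx)$. We have $\operatorname{tr}K-\operatorname{tr}B=\langle B,\mathbf A\mathbf A^*-I\rangle=O(p/d)$ and $\|K\|_F\le C\theta$. This bounds the first term.

Next, $\langle\nabla u_i,\nabla u_j\rangle=4h^\top B_i\Gamma\Gamma^\top B_jh$. For a unit $c$, Bernstein's inequality and (5) give
$$\Pr\big(\big||A_cx|^2-\|A_c\|_F^2\big|>s\big)\le2e^{-d\min(s^2,s)/C}.$$
A net of size $9^p$ then shows that $\|\Gamma\Gamma^\top-I\|_{\rm op}$ has $L^4$ norm $O(\sqrt{p/d})$. It remains to consider $h^\top B_iB_jh$. Its mean is $\mathbf 1_{i=j}+O(\sqrt p/d)$. Its gradient $\sqrt2\,\Gamma^\top(B_iB_j+B_jB_i)h$ has $L^2$ norm $O(p^{-1/2})$, so the Poincaré inequality completes part 3.

For part 4, the moment bounds follow from part 3, (1) and (2). The same facts give $\mathbb E[u_i\phi(u)]=\mathbb E[\partial_i\phi(u)]+o(1)$ for $\phi\in C_b^1$. These identities characterize the standard Gaussian law, so they identify every limit point. ∎

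*Proof of Theorem 1.* Apply part 2 with $N=M_1,\dots,M_k$ and sum the squares. With part 1, this gives
$$\Lambda(T)^2\le C\Big(\sum_i|B_3\mathbf AM_i|^2+\|K_3\|_F^2+\frac kd\Big)\le C\Big(\operatorname{ov}(\mathcal M)+\frac kd+\theta^2\Big). \tag{7}$$
Take $\zeta$ from Lemma 2 for $F=T$, and put $\xi=(\nabla T-\zeta)/4$. By part 3, each of
$$\delta(\xi)-T,\qquad \langle\xi,\nabla T\rangle-1,\qquad \langle\xi,\nabla Q\rangle,\qquad \langle\xi,\nabla Z\rangle$$
has $L^1$ norm at most $C(\Lambda(T)+\theta)$.

Let $\psi(t)=e^{t^2/2}\int_{|t|}^\infty e^{-s^2/2}ds$. It is bounded and $1$-Lipschitz, and $t\psi(t)-\psi'(t)=\operatorname{sign}t$ for $t\ne0$.

By clipping and density, it suffices to consider smooth predictors $f$ with $|f|\le1$ and bounded gradient. Put $H=(a(Q,Z)-f(h_{\mathcal M}))\,b(Q,Z)$. By (1),
$$\mathbb E[H\psi(T)\delta(\xi)]=\mathbb E[H\psi'(T)\langle\xi,\nabla T\rangle]+\mathbb E[\psi(T)\langle\xi,\nabla H\rangle].$$
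In the last term, the contribution of $\nabla f$ is exactly zero because $\xi$ is tangent. What remains is a combination of $\langle\xi,\nabla Q\rangle$ and $\langle\xi,\nabla Z\rangle$ with bounded coefficients. Thus $|\mathbb E[HS]|\le C(\Lambda(T)+\theta)$, with a constant independent of $f$. Finally,
$$\mathbb E(y-f)^2=\mathbb E(a-f)^2+\mathbb Eb^2+2\mathbb E[HS],$$
and $\mathbb Eb^2\to\mathcal R_\star$ by part 4. Together with (7), this proves the theorem. ∎

## D The learned filter: proof of Theorem 2

**Proof sketch.** Let $\mathcal A_U$ be the span of the anchor matrices, and let $\mathcal E=\mathcal A_U+\mathbb RI$. We show that every retained direction is close to $\mathcal E$, which implies the hypotheses of Theorem 1. This requires the population operator to precision $o(p^{-1/2})$, despite the discontinuity of the label.

Let $\lambda=d^8$, $s(T)=\tanh(\lambda T)$ and $Y(u)=a(Q,Z)+b(Q,Z)s(T)$. The inequality of Carbery and Wright (2001) states that a Gaussian polynomial $F$ of degree four satisfies $\Pr(|F|\le\eta\|F\|_2)\le C\eta^{1/4}$. Since $\|T\|_2\to1$ and $|S-s(T)|\le2e^{-2\lambda|T|}$, we obtain
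$$\|y-Y(u)\|_2\le C/d. \tag{8}$$

**Lemma 4.** *Let $Y'$ be a partial derivative of $Y$ of order at most two. For every polynomial $F$ of degree at most six, $|\mathbb E[Y'(u)F]|\le C\|F\|_2$.*

*Proof.* Only the terms $\mathbb E[s^{(j)}(T)H]$ with $j\in\{1,2\}$ need an argument. Here $H$ is $F$ times $b$ or a derivative of $b$. Choose a smooth $\chi$ on $[0,\infty)$ with $\chi(t)=1/t$ for $t\ge1$. Writing $\chi$ for $\chi(|\nabla T|^2)$, define
$$\mathcal LH=\delta(H\chi\nabla T)=H\chi\,\delta(\nabla T)-\langle\nabla(H\chi),\nabla T\rangle .$$
By (1), $\mathbb E[s^{(j)}(T)H\chi|\nabla T|^2]=\mathbb E[s^{(j-1)}(T)\mathcal LH]$. The factor $\chi|\nabla T|^2$ is bounded, and it equals one unless $|\nabla T|<1$. By Lemma 3 and (2), that event has probability $O(\theta^r)$ for every fixed $r$. This outweighs the bound $|s^{(j)}|\le C\lambda^2$. Iterating,
$$\mathbb E[s^{(j)}(T)H]=\mathbb E[s(T)\mathcal L^jH]+O(\|H\|_2+\|\mathcal LH\|_2).$$
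The polynomials $u$ and $\delta(\nabla T)$, and all their derivative tensors, are bounded in every $L^r$. The explicit formula for $\mathcal L$, Hölder's inequality and (2) therefore give $\|\mathcal L^jH\|_2\le C\|F\|_2$ for $j\le2$. ∎

**Lemma 5 (Population operator).** *Let $\mathcal C=\mathbb E[(y-\mathbb Ey)\Phi\otimes\Phi]$ and $\mu=\sqrt2\,\mathbb E[\partial_1a(\mathsf g_1,\mathsf g_2)]>0$. Uniformly over unit $M\in\mathbb S$ with $|\operatorname{tr}M|\le2$,*
$$\|\mathcal CM-\mu\,\mathbf A^*B_1\mathbf AM\|_F=o(p^{-1/2}).$$

*Proof.* Let $N\in\mathbb S$ be a unit matrix. Use (8), the identity $h_M=\delta(Mx)/\sqrt2$, and the identity $x^\top MNx=\delta(MNx)+\operatorname{tr}(MN)$. Integration by parts gives
$$\langle N,\mathcal CM\rangle=\sum_i\mathbb E\Big[\partial_iY\,\Big(\tfrac1{\sqrt2}h_N\mathcal D_Mu_i+\mathcal D_{MN}u_i\Big)\Big]+O(1/d).$$

Since $\|MN\|_*\le1$, (5) and (6) give $|\mathbf A(MN)|+|\langle MN,K_i\rangle|\le Cd^{-1/2}$. Lemma 3 then gives $\|\mathcal D_{MN}u_i\|_2\le Cd^{-1/2}$.

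Put $M_i'=\mathbf A^*B_i\mathbf AM$, so that $\|M'_i\|_F\le Cp^{-1/2}$ and $\|M'_i\|_{\rm op}\le Cd^{-1/2}$. The trace condition and (5) give $|\langle M,K_i\rangle|\le C\tau$. Hence $\|\mathcal D_Mu_i-2h_{M'_i}\|_2\le C\tau$, and Lemma 4 yields
$$\langle N,\mathcal CM\rangle=\sqrt2\sum_i\mathbb E[\partial_iY\,h_Nh_{M'_i}]+O(\tau).$$

Integrating by parts in $h_N$,
$$\mathbb E[\partial_iY\,h_Nh_{M'_i}]=\mathbb E[\partial_iY\,x^\top NM'_ix]+\tfrac1{\sqrt2}\sum_j\mathbb E[\partial_{ij}Y\,h_{M'_i}\mathcal D_Nu_j].$$
The quadratic form is within $Cd^{-1/2}$ of $\langle N,M'_i\rangle$ in $L^2$. Lemma 3 gives $\|\mathcal D_Nu_j\|_2\le C\theta$. By Lemma 4 and (2), the right side is therefore $\mathbb E[\partial_iY]\langle N,M'_i\rangle+O(d^{-1/2}+\theta p^{-1/2})$.

Finally, (1), (8) and Lemmas 3 and 4 give $\mathbb E[\partial_iY]=\mathbb E[yu_i]+O(\theta)$. The label is bounded and almost everywhere continuous in $u$, so $\mathbb E[yu_i]$ converges to its Gaussian value. This value is $\mu/\sqrt2$ for $i=1$. It is zero for $i=2,3$, by the parities of $a$ and $b$. ∎

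*Proof of Theorem 2.* For independent centered symmetric $D\times D$ matrices, Tropp (2016) proves
$$\mathbb E\Big\|\sum_\nu X_\nu\Big\|_{\rm op}\le C\sqrt{\log D}\,\Big\|\sum_\nu\mathbb EX_\nu^2\Big\|_{\rm op}^{1/2}+C\log D\,\big(\mathbb E\max_\nu\|X_\nu\|_{\rm op}^2\big)^{1/2}.$$
Our labels are bounded. By (2), $\mathbb E[\|\Phi\|_F^2h_M^2]\le Cd^2$ for unit $M$. Also $\max_\nu\|\Phi(x_\nu)\|_F^2$ is $O((d+\log n)^2)$ in $L^2$. Apply the inequality with the weights $y_\nu-\mathbb Ey$, and again with unit weights to handle $\bar y-\mathbb Ey=O_{\mathbb P}(n^{-1/2})$. This gives
$$\|\widehat{\mathcal C}-\mathcal C\|_{\rm op}=O_{\mathbb P}\Big(\sqrt{\frac{d^2\log d}n}+\frac{(d+\log n)^2\log d}n\Big)=o_{\mathbb P}(p^{-1/2}).$$

If $M\perp\mathcal E$, then $\operatorname{tr}M=0$ and $B_1\mathbf AM=0$. Lemma 5 and symmetry give $\|\Pi_{\mathcal E^\perp}\widehat{\mathcal C}\|_{\rm op}=o_{\mathbb P}(p^{-1/2})$.

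If $M\in\mathcal A_U$ is a unit matrix, then $|\operatorname{tr}M|\le2$ by (5). Lemma 5 and Assumption 2 give $\|\widehat{\mathcal C}M\|_F\ge p^{-1/2}/C$ for all such $M$, with probability tending to one. So all $p_U$ retained eigenvalues have absolute value at least $p^{-1/2}/C$.

Every unit $M\in\widehat{\mathcal M}$ is thus $\widehat{\mathcal C}M'$ for some $M'$ with $\|M'\|_F\le C\sqrt p$. Consequently $\|\Pi_{\mathcal E^\perp}M\|_F=o_{\mathbb P}(1)$, uniformly in $M$.

By (5), the family $A_1,\dots,A_p,I/\sqrt d$ has Gram matrix $I+o(1)$ in operator norm. A unit $M_0\in\mathcal E$ therefore satisfies
$$\|M_0\|_{\rm op}\le Cd^{-1/2},\qquad \sum_{j\in V\cup W}\langle A_j,M_0\rangle^2=o(1).$$
The first bound puts $M_0$ at distance $1-O(p/d)$ from all matrices of rank at most $40p_U$. Hence $\widehat{\mathcal M}$ is spread with probability tending to one. The second bound, summed over a basis of $\widehat{\mathcal M}$, gives $\operatorname{ov}(\widehat{\mathcal M})=o_{\mathbb P}(1)$ because $p_U\asymp p_h$. Theorem 1 now applies. ∎

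## E The exact curve: proof of Theorem 3

### E.1 Reduction to an overlap

Let $G_1,\dots,G_k$ be independent standard Gaussian elements of $\mathbb S$, and put $U_i=x^\top G_ix/d$. Draw $x'$ from the conditional law of $x$ given $(G,U)$, conditionally independently of $x$. Put $R=\langle x,x'\rangle/d$. In this appendix, expectations include all randomness.

**Proposition 3.** *If $k/d\to\gamma\in[0,\infty]$, then $R^2\to q_\gamma^2$ in probability.*

*Proof of Theorem 3.* Take the $G_i$ to be the rescaled matrices spanning $\mathcal M$. Given these matrices, $h_{\mathcal M}$ and $U$ determine each other, and they determine $Q$ and $Z$. Thus
$$\mathbb E\,\mathcal R(\mathcal M)=\mathbb E\big[b(Q,Z)^2\,(1-S(x)S(x'))\big].$$
The hidden matrices are independent of $(G,x,x')$. Conditional on that triple, the pairs $(h_{A_j}(x),h_{A_j}(x'))$, for $j\in V\cup W$, are independent centered Gaussian pairs. Their correlation is
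$$\rho=\frac{\langle\Phi(x),\Phi(x')\rangle}{\|\Phi(x)\|_F\|\Phi(x')\|_F}=R^2+o_{\mathbb P}(1).$$

Let $c_j$ be the singular values of $C_\star$. Up to positive factors, $(T(x),T(x'))$ has the law of $\sum_jc_j(v_jw_j,v'_jw'_j)$, where all the $(v_j,v'_j)$ and $(w_j,w'_j)$ are independent standard Gaussian pairs of correlation $\rho$. We have $\sum c_j^2=1$ and $\max c_j\to0$. By Proposition 3 and Lyapunov's theorem, this conditional law converges, in probability, to that of a Gaussian pair of correlation $q_\gamma^4$.

The conditional mean of $S(x)S(x')$ therefore tends to $\frac2\pi\arcsin(q_\gamma^4)$. Since $b$ is bounded, the formula follows. ∎

### E.2 Proof of Proposition 3

**Proof sketch.** We add observation noise and a weak linear side channel. A cavity computation then identifies the overlap (Lemma 6). The two perturbations must be removed uniformly in $d$. A Fisher information bound removes the noise (Lemma 7), and a chain rule removes the side channel (Lemma 8).

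For $t,\Delta\ge0$, observe $G$ together with
$$o_i=U_i+\sqrt\Delta\,w_i\quad(i\le k),\qquad z=\sqrt t\,x+w_0 ,$$
where the noises are independent and standard Gaussian. Let $\hat x$ and $\Sigma$ be the posterior mean and covariance, and put $\hat q=|\hat x|^2/d$. Define $x'$ and $R$ from this posterior, and set
$$m_j(k,t,\Delta)=\mathbb ER^j=d^{-j}\,\mathbb E\big\|\mathbb E[x^{\otimes j}\mid G,o,z]\big\|^2 .$$
By Jensen's inequality, $m_j$ is nondecreasing in $k$ and $t$, and nonincreasing in $\Delta$. All moments of $R$ and $\hat q$ are bounded, and their limit laws are supported on $[-1,1]$.

The Gaussian channel identities (Guo et al., 2005; Payaró and Palomar, 2009), applied conditionally on $(G,o)$, read
$$\partial_tI(x;z\mid G,o)=\tfrac d2(1-m_1),\qquad d\,\partial_tm_1=\mathbb E\|\Sigma\|_F^2. \tag{9}$$
In particular $\int_0^\infty\mathbb E\|\Sigma\|_F^2\,dt\le d$. Moreover,
$$\mathbb E(R-\hat q)^2=d^{-2}\,\mathbb E\big[\|\Sigma\|_F^2+2\hat x^\top\Sigma\hat x\big]\to0\quad\text{whenever }\mathbb E\|\Sigma\|_F^2=o(d^2). \tag{10}$$

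Let $\mathsf J$ be the Jacobian of $U$. Given $x$, its rows $2G_ix/d$ are independent centered Gaussian vectors with covariance $2(|x|^2I+xx^\top)/d^2$. If $\gamma<\infty$, every fixed moment of $\|\mathsf J\|_{\rm op}$ is therefore bounded. If $\gamma<1$, the same holds for $\|\mathsf J^+\|_{\rm op}$ when $d$ is large. This follows from the following bound for a standard Gaussian $k\times d$ matrix $W$ with $d-k\ge4$ (Halko et al., 2011, Proposition 10.4):
$$\Pr\Big(\|W^+\|_{\rm op}\ge\frac{e\sqrt d}{d-k+1}\,s\Big)\le s^{-(d-k+1)}\qquad(s\ge1).$$

For $t,\Delta>0$, define
$$\Psi(q)=t(1-q)-q+\frac{2\gamma\,q(1-q)}{1-q^2+\Delta}.$$
We have $\Psi(0)>0>\Psi(1)$, and
$$\frac{\Psi(q)}q=\frac{t(1-q)}q-1+\frac{2\gamma}{1+q+\Delta/(1-q)}$$
is strictly decreasing on $(0,1)$. So $\Psi$ has a unique root $q(\gamma,t,\Delta)$ in $[0,1]$, which is continuous in the parameters. As $(t,\Delta)\to0$, the ratio tends to $2\gamma/(1+q)-1$. Hence the root tends to $q_\gamma$.

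**Lemma 6 (Fixed point).** *Fix $\gamma\in(0,\infty)$ and $t,\Delta>0$. For side-channel strengths $t_d\to t$, both $R$ and $\hat q$ converge to $q(\gamma,t,\Delta)$ in $L^2$.*

*Proof.* We first treat a special sequence. By (9), there is $t_d\in[t,t+d^{-1/2}]$ such that $\mathbb E\|\Sigma\|_F^2\le2d^{3/2}$ both with $k$ and with $k-1$ observations.

*Stationarity.* The gradient of the log posterior density has posterior mean zero. At the true $x$, which is a posterior sample, this gradient equals
$$-(1+t_d)x+\sqrt{t_d}\,z+\frac2{d\sqrt\Delta}\sum_iw_iG_ix .$$
Pair it with $\varphi(\hat q)\hat x/d$, where $\varphi$ is bounded and continuous. We have $\langle z,x\rangle/d\to\sqrt t$ in $L^2$, and $\mathbb E\langle z,x-\hat x\rangle^2=\mathbb E\,z^\top\Sigma z=o(d^2)$. By symmetry in $i$,
$$\mathbb E\big[\varphi(\hat q)\big(t(1-\hat q)-\hat q\big)\big]+\frac{2k}{d\sqrt\Delta}\,\mathbb E[\varphi(\hat q)w_kX]\to0,\qquad X=\frac{x^\top G_k\hat x}d. \tag{11}$$
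Symmetry also gives $\mathbb EX^2=\mathbb E|\mathsf J\hat x|^2/(4k)\le C$. Thus $w_kX$ is uniformly integrable.

*Removing one observation.* Let $\pi_-$ and $\hat q_-$ refer to the posterior without $(G_k,o_k)$. Put $L(x')=\exp(-(o_k-x'^\top G_kx'/d)^2/(2\Delta))$. Then
$$X=\frac{\int(x^\top G_kx'/d)\,L(x')\,\pi_-(dx')}{\int L(x')\,\pi_-(dx')}. \tag{12}$$
Pass to a subsequence along which $\hat q_-$ converges in law to a random variable $q\in[0,1]$. Let $x^0=x$, and let $x^1,x^2,\dots$ be further samples from $\pi_-$. Given the remaining data, these are i.i.d. and independent of $(G_k,w_k)$. By (10), their overlaps satisfy $R_{rr}\to1$ and $R_{rs}-\hat q_-\to0$ for $r\ne s$.

Given the samples, the variables $x^{r\top}G_kx^s/d$ are centered Gaussian, with covariances $(R_{rr'}R_{ss'}+R_{rs'}R_{sr'})/2$. Put $\alpha_r=x^{r\top}G_kx^r/d$ and $\beta_r=x^{0\top}G_kx^r/d$. Given $q$, their limit is a Gaussian array that is exchangeable in $r\ge1$. It therefore has the form
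$$(\alpha_r,\beta_r)=(\bar\alpha,\bar\beta)+(\tilde\alpha_r,\tilde\beta_r),\qquad \operatorname{Var}\tilde\alpha_r=1-q^2,\qquad \operatorname{Cov}(\tilde\alpha_r,\tilde\beta_r)=q-q^2 .$$
Here the pairs $(\tilde\alpha_r,\tilde\beta_r)$ are i.i.d., centered, and independent of $(\alpha_0,\bar\alpha,\bar\beta)$.

Each integral in (12) is within $O(N^{-1/2})$ in $L^2$ of its average over $N$ samples, uniformly in $d$. So the two integrals converge jointly in law to the corresponding Gaussian integrals, and the limiting denominator is positive. Gaussian regression gives, jointly with $(\hat q_-,w_k)$,
$$X\ \Longrightarrow\ \bar\beta+\frac{q-q^2}{1-q^2+\Delta}\big(\alpha_0+\sqrt\Delta\,w_k-\bar\alpha\big).$$
Also $\hat q-\hat q_-\to0$ in probability. Indeed, this difference equals $\iint(R_{12}-\hat q_-)L(x^1)L(x^2)\,d\pi_-^{\otimes2}$ divided by the squared denominator, and $L\le1$.

*Identifying the limit.* The noise $w_k$ is independent of $(q,\alpha_0,\bar\alpha,\bar\beta)$. So (11) becomes $\mathbb E[\varphi(q)\Psi(q)]=0$ for every $\varphi$. Hence $q=q(\gamma,t,\Delta)$ almost surely. With (10), this proves the lemma for the special sequence.

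For an arbitrary $t_d\to t$, compare $m_1$ and $m_2$ with their values along special sequences tending to $t'<t$ and to $t''>t$. Monotonicity and continuity of the root give $R\to q(\gamma,t,\Delta)$ in $L^2$. The same holds for $\hat q$, which is the conditional mean of $R$. ∎

**Lemma 7 (Removing the noise).** *For $0<\gamma<1$, $\limsup m_4(k,0,0)\le q_\gamma^4$.*

*Proof.* Take $t=1$ and condition all information quantities on $G$. Write $\mathsf h$ for differential entropy. By (9) and the chain rule,
$$\frac d2\int_0^1\big(m_1(k,s,0)-m_1(k,s,\Delta)\big)\,ds=I(U;z)-I(o;z)\le\mathsf h(o\mid z)-\mathsf h(U\mid z),$$
where we used $\mathsf h(U)\le\mathsf h(o)$. Fisher information decreases under convolution. De Bruijn's identity therefore bounds the right side by $\frac\Delta2\mathcal J$, where $\mathcal J$ is the mean Fisher information of $U$ given $(G,z)$.

We claim that $\mathcal J\le Cd$, which also shows that these entropies are finite. Given $z$, the input has law $\mathcal N(z/2,I/2)$. Let $\delta_z$ be the divergence operator of this law, and put $\xi_i=\mathsf J^+e_i$. The regularization used in Lemma 2 justifies the identity
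$$\mathbb E[\partial_i\phi(U)\mid G,z]=\mathbb E[\phi(U)\delta_z(\xi_i)\mid G,z].$$
So the score of $U$ is, up to sign, a conditional expectation of $(\delta_z(\xi_i))_i$. By (1) and (4),
$$\mathcal J\le2\,\mathbb E\|\mathsf J^+\|_F^2+4\,\mathbb E\Big[\|\mathsf J^+\|_{\rm op}^4\sum_l\|\partial_l\mathsf J\|_F^2\Big]\le Cd,$$
because $\sum_l\|\partial_l\mathsf J\|_F^2=4d^{-2}\sum_i\|G_i\|_F^2$ is $O(d)$ in $L^2$.

The integral above is thus at most $C\Delta$. Its integrand equals $\mathbb E|\hat x_0-\hat x_\Delta|^2/d$, where the subscript denotes the noise level. Now take $0<t\le1/2$ and $\Delta=t^2$. By Markov's inequality there is $t_d\in[t,2t]$ with
$$\mathbb E|\hat x_0-\hat x_\Delta|^2\le Ctd,\qquad \mathbb E\|\Sigma_0\|_F^2\le3d/t .$$
The first bound gives $\mathbb E|\hat q_0-\hat q_\Delta|\le C\sqrt t$. Along any subsequence with $t_d\to t'$, Lemma 6 and (10) then show that the noiseless overlap satisfies $\limsup\mathbb E|R-q(\gamma,t',t^2)|\le C\sqrt t$. Since $m_4(k,0,0)\le m_4(k,t_d,0)$,
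$$\limsup m_4(k,0,0)\le\sup_{t'\in[t,2t]}q(\gamma,t',t^2)^4+C\sqrt t .$$
Let $t\to0$. ∎

**Lemma 8 (Removing the side channel).** *For $0<\gamma<\infty$, $\liminf m_2(k,0,0)\ge q_\gamma^2$.*

*Proof.* Fix $t,\Delta\in(0,1]$ and $0<\eta<\gamma$. The chain rule gives
$$\sum_{j<k}I(z;o_{j+1}\mid G,o_{\le j})\le I(z;x)\le dt/2 .$$
So for large $d$, some $j\in[k-\eta d,k)$ has $I(z;o_{j+1}\mid G,o_{\le j})\le t/\eta$.

Let $\nu_0$ and $\nu_1$ be the conditional laws of $o_{j+1}$ given $(G,o_{\le j})$ and given $(G,o_{\le j},z)$. Each has mean $\langle G_{j+1},\mathbb E[xx^\top\mid\cdot\,]\rangle/d$, and $G_{j+1}$ is independent of these posterior means. Therefore
$$\mathbb E(\operatorname{mean}\nu_1-\operatorname{mean}\nu_0)^2=m_2(j,t,\Delta)-m_2(j,0,\Delta).$$

Let $\mathsf H^2=\int(\sqrt{d\nu_1}-\sqrt{d\nu_0})^2$, which is at most $\min\{2,\operatorname{KL}(\nu_1\|\nu_0)\}$. Cauchy–Schwarz bounds the squared difference of the means by $2\mathsf H^2\int s^2\,(\nu_0+\nu_1)(ds)$. We have $\mathbb E\mathsf H^4\le2t/\eta$ and $\mathbb Eo_{j+1}^4\le C$, so the display is at most $C\sqrt{t/\eta}$. By monotonicity and Lemma 6,
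$$\liminf m_2(k,0,0)\ge\liminf m_2(j,0,\Delta)\ge q(\gamma-\eta,t,\Delta)^2-C\sqrt{t/\eta}.$$
Let $(t,\Delta)\to0$, and then $\eta\to0$. ∎

*Proof of Proposition 3.* For $\gamma\ge1$, the conclusion of Lemma 7 holds because $q_\gamma=1$. For $0<\gamma<\infty$, Lemmas 7 and 8 therefore give
$$\mathbb E(R^2-q_\gamma^2)^2=m_4-2q_\gamma^2m_2+q_\gamma^4\to0 .$$
The cases $\gamma=0$ and $\gamma=\infty$ follow from monotonicity in $k$. ∎
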